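\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[textwidth=6in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\e}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\clip}{clip}

\title{The width of guaranteed confidence intervals from replicates of linearly scrambled nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N=nR$ evaluations of an integrand are spent on $R$ independent linear scrambles, with digital shifts, of an $n$ point Sobol' net. We consider confidence intervals that use only the $R$ replicate means and have a fixed coverage of at least 75\% for every integrand with values in $[0,1]$. Empirical Bernstein and betting intervals pay a range term of order $1/R$ for this guarantee. We show that, for replicates with standard deviation at most $\sigma\le1/(2\sqrt n)$, the minimax expected width has order
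$$\frac{\sigma}{\sqrt R}+\frac1{R\sqrt N}+\frac1N,$$
up to logarithmic factors, in any fixed dimension. For a variance proportional to $n^{-\theta}$ with $1<\theta\le3$, the best width is then of order $N^{-(3\theta-1)/(2\theta+2)}$, again up to logarithmic factors, in place of the $N^{-\theta/(\theta+1)}$ found by Jain, Hickernell, Owen and Sorokin. In one dimension this last rate has no logarithmic factors. The upper bound is an empirical Bernstein inequality that uses the observed range of the replicates. Its constants are explicit but too large for practical use.
\end{abstract}

\section{Introduction}

We ask how narrow a finite sample confidence interval can be when it is computed from independent randomized quasi-Monte Carlo (RQMC) estimates and all that is known about the integrand is that it lies between $0$ and $1$. Jain, Hickernell, Owen and Sorokin \cite{JHOS} obtain such intervals by passing $R$ replicates of a linearly scrambled Sobol' rule to the empirical Bernstein and betting methods of \cite{WR}. With $n$ points per replicate and replicate variance $\sigma_n^2$, their oracle has width of order $\sigma_n/\sqrt R+1/R$. For $\sigma_n^2$ proportional to $n^{-\theta}$ and a budget $N=nR$, it chooses $n=\Theta(N^{1/(\theta+1)})$ and gets width $\Theta(N^{-\theta/(\theta+1)})$.

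The term $1/R$ is what forces $n$ to be so small. It guards against an outlier of size one that has probability about $1/R$ and has not yet been seen. Intervals for bounded means are now well understood \cite{SR}, and some recent ones attain the Gaussian leading constant \cite{Ming,MR}. Any interval that is valid for every distribution on $[0,1]$ must nevertheless keep this term. The replicates of a scrambled net, however, cannot have an arbitrary distribution on $[0,1]$. So how much of its integral can a bounded integrand actually hide from $R$ replicates?

For the linear scramble of \cite{Mat}, which is used in \cite{JHOS} and is suggested as a default in \cite{Owen26}, earlier work points in both directions. The kurtosis typically diverges with $n$ \cite{PO1,PO2}, which rules out a fixed kurtosis bound of the kind assumed in \cite{HJLO}. On the other hand, Student's $t$ intervals with small $R$ do well in simulations \cite{LNOT}, and the skewness is small for smooth integrands \cite{PO2}. For a class of infinitely differentiable integrands, quantiles of a fixed number of replicates give asymptotically valid intervals \cite{Pan}. These results suggest that very little can be hidden, but none of them is uniform over bounded integrands.

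Up to logarithmic factors, the amount that can be hidden turns out to be $1/(R\sqrt N)+1/N$. This is far smaller than $1/R$ when $n$ is large. For fixed $R$, though, it is as large as the plain Monte Carlo (MC) error.

Section~\ref{sec:back} describes the scramble and the class of intervals. Section~\ref{sec:lower} constructs an integrand that hides this much and derives lower bounds on the width. Section~\ref{sec:upper} proves an empirical Bernstein inequality in which the a priori range $1$ is replaced by a multiple of the observed range plus $1/n+N^{-1/2}$. Section~\ref{sec:compare} combines the bounds. For $1<\theta\le3$ it pays to take $n=\Theta(N^{2/(\theta+1)})$, the square of the oracle's choice. For the two univariate test integrands of \cite{JHOS}, the best widths from replicate means are $\Theta(N^{-5/6})$ and $\Theta(N^{-1})$, against $\Theta(N^{-2/3})$ and $\Theta(N^{-3/4})$ for the oracle. Section~\ref{sec:disc} discusses limitations and other randomizations.

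\section{Background and notation}\label{sec:back}

Integrands called $f$ are Borel functions from $[0,1]^d$ to $[0,1]$, with integral $\mu=\mu(f)$. We identify a point with its binary digits, ignoring null sets, and write $\oplus$ for digitwise addition modulo $2$. The letter $c$ denotes positive absolute constants, and $\tilde O$ hides powers of $\log N$.

\subsection{Linearly scrambled nets}

Let $n=2^m$ with $m\ge1$. Throughout, $C_1,\dots,C_d\in\F_2^{m\times m}$ are nonsingular matrices that generate a $(t,m,d)$-net. That is, the first $r_j$ rows of $C_j$, for $j=1,\dots,d$, are together linearly independent whenever $\sum_jr_j\le m-t$. Sobol' nets are of this kind, with $t$ bounded in terms of $d$. When $d=1$ we take $t=0$.

The matrices $M_j\in\F_2^{\infty\times m}$ have ones on the diagonal, zeros above it and independent fair bits below it. For $a\in\F_2^m$, let $Aa$ be the point whose $j$th coordinate has digits $M_jC_ja$. With an independent uniform shift $D$, one replicate is
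$$Y(f)=\frac1n\sum_{a\in\F_2^m}f(Aa\oplus D).$$
Its variance is $\sigma_n^2=\sigma_n^2(f)$.

A Walsh index $k=(k_1,\dots,k_d)$ consists of $d$ binary sequences with finitely many ones. The Walsh function is $\chi_k(x)=(-1)^{k\cdot x}$, and $\hat f(k)=\int f\chi_k$. Let $Z_k=1\{\sum_jk_j^{\mathsf T}M_jC_j=0\}$ and $p_k=\e Z_k$. The indices with $Z_k=1$ form a group, and $Y(\chi_k)=Z_k\chi_k(D)$. Hence
\begin{equation}\label{eq:cond}
\e(Y(f)\mid A)=\mu,\qquad V:=\var(Y(f)\mid A)=\sum_{k\ne0}Z_k\hat f(k)^2,\qquad \sigma_n^2=\sum_{k\ne0}p_k\hat f(k)^2.
\end{equation}

Let $\ell_j$ be the position of the last one in $k_j$, capped at $m+1$, with $\ell_j=0$ if $k_j=0$. The indices sharing a value of $\ell=(\ell_1,\dots,\ell_d)\ne0$ form a \emph{block}. A block is \emph{deep} if some $\ell_j=m+1$ and \emph{shallow} otherwise. Digits and matrix rows beyond position $m$ form the \emph{tail}. Put $\Gamma=2^{t+d-1}$. The following facts are essentially in \cite{PO2}.

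\begin{lemma}\label{lem:dual}
On block $\ell$, $p_k$ has a constant value $p_\ell$, which is either $0$ or in $[1/n,\Gamma/n]$. It is $1/n$ on deep blocks. For $k\ne k'$ in block $\ell$, we have $\e Z_kZ_{k'}\le p_\ell\Gamma/n$.
\end{lemma}

\begin{proof}
If $\ell_j=m+1$, then the tail rows of $M_j$ make $k_j^{\mathsf T}M_jC_j$ uniform on $\F_2^m$, given everything else. So $p_k=1/n$.

For a shallow block, let $\mathcal G_\ell$ be generated by the rows of each $M_j$ before row $\ell_j$. Given $\mathcal G_\ell$, the vectors $k_j^{\mathsf T}M_j$ are independent, and each is uniform among vectors whose last one is in position $\ell_j$. So $\sum_jk_j^{\mathsf T}M_jC_j$ is uniform on a coset, depending only on $\ell$, of the span of the first $(\ell_j-1)_+$ rows of the $C_j$. Thus $Z_k$ is independent of $\mathcal G_\ell$, and $p_k$ is $0$ or $2^{-r}$, where $r\le m$ is the dimension of that span. If $p_k>0$, then $\sum_j\ell_j>m-t$, and the net property gives $r\ge m-t-d+1$.

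For the last claim, write $Z_kZ_{k'}=Z_kZ_{k\oplus k'}$. In a shallow block $Z_{k\oplus k'}$ is $\mathcal G_\ell$-measurable, so the expectation is $p_kp_{k\oplus k'}$. The same value results when $\ell_j=m+1$ and $k_j,k_j'$ have equal tails, because $Z_{k\oplus k'}$ then does not involve the tail of $M_j$. If those tails differ, then they are linearly independent and the expectation is $n^{-2}$.
\end{proof}

A block with $p_\ell>0$, and any index in it, is called \emph{active}. Because $C_1$ is nonsingular, a nonzero index involving only the first coordinate is active exactly when its block is deep. There are therefore at most $B$ active blocks, where $B=(m+2)^d$ for $d\ge2$ and $B=1$ for $d=1$.

\subsection{Intervals from replicates}

Let $Y_1,\dots,Y_R$ be independent copies of $Y(f)$. Write $\bar Y$ for their mean, $S^2$ for their sample variance with divisor $R-1$, and $\Delta=\max_iY_i-\min_iY_i$ for their range.

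A \emph{replicate interval} is an interval $I$ computed from $Y_1,\dots,Y_R$, and possibly from independent random numbers, such that $\Pr_f(\mu(f)\in I)\ge1-\alpha$ for every $f$. The rule may depend on $n$, $R$, $\alpha$ and the $C_j$. The empirical Bernstein and betting intervals in \cite{JHOS} are examples. The minimax width is
$$W(n,R,\sigma)=\inf_I\ \sup_{f:\,\sigma_n(f)\le\sigma}\e_f|I|.$$

We use two standard tools. By Theorem 4 of \cite{MP}, any $R\ge2$ independent and identically distributed variables in $[0,1]$ satisfy
\begin{equation}\label{eq:mp}
|\bar Y-\e Y_1|\le S\sqrt{\frac{2L}R}+\frac{7L}{3(R-1)}
\end{equation}
with probability at least $1-4e^{-L}$. Next, if $X$ is a sum of independent variables in $[0,1]$, then Chernoff's bounds give $\Pr(X\ge2\nu)\le e^{-\nu/3}$ when $\e X\le\nu$, and $\Pr(X\le\nu/2)\le e^{-\nu/8}$ when $\e X\ge\nu$.

\section{Lower bounds on the width}\label{sec:lower}

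Two kinds of function usually leave no trace in $R$ replicates. One is a spike on a set of measure much less than $1/N$. The other is a sum of far fewer than $n/R$ Walsh functions. A bounded spike has integral $O(1/N)$, and the Walsh sum has integral zero. But a sum of $q$ Walsh functions can cancel a spike of height about $\sqrt q$ while staying bounded elsewhere. The difference is then bounded, leaves no trace, and has the integral of the tall spike.

Playing sparsity in space against sparsity in frequency is the theme of the uncertainty principles in \cite{DS}. The Walsh indices we need form a small-bias set \cite{NN,AGHP}, and we use the classical one that comes from dual BCH codes. Define
$$\lambda=\frac{\log(2+n/R)}{\log(2+N)}\in(0,1].$$
This is bounded away from zero when $n/R$ is at least a fixed positive power of $N$.

\begin{theorem}\label{thm:hide}
If $n\ge32R$, then there is a step function $g$ of $x_1$, with $|g|\le1$ and with $g=0$ for $x_1<1/2$, such that
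$$\Pr(Y(g)\ne0)\le\frac1{4R}\qquad\text{and}\qquad\int g\ge\frac{\lambda}{8000\,R\sqrt N}.$$
\end{theorem}

\begin{proof}
Let $q=2^b\ge2$ be the largest power of $2$ not exceeding $n/(16R)$. Let $r$ be the least integer with $2^r\ge4N$, and put $s=\lceil r/b\rceil$. Identify $\F_2^b$ linearly with the field $\F_q$. Pad digits $m+1,\dots,m+r$ of $x_1$ with trailing zeros and cut them into $z=(z_1,\dots,z_s)\in\F_q^s$. With $\tr$ the trace from $\F_q$ to $\F_2$, set
$$G(x)=\sum_{y\in\F_q\setminus\{0\}}(-1)^{\tr(z_1y+z_2y^3+\dots+z_sy^{2s-1})}.$$
Each term is a Walsh function of the tail of $x_1$. It is nonconstant because $r\ge b$, so that $z_1$ ranges over all of $\F_q$.

If $z=0$, then $G=q-1$. Weil's bound \cite[Theorem 5.38]{LN} states that $|\sum_{y\in\F_q}(-1)^{\tr P(y)}|\le(\deg P-1)\sqrt q$ for every polynomial $P$ of odd degree. So $|G|\le(2s-2)\sqrt q+1$ when $z\ne0$. It follows that
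$$g(x)=1\{x_1\ge1/2\}\,\frac{q\,1\{z=0\}-G(x)}{2s\sqrt q}$$
satisfies $|g|\le1$.

The function $1\{x_1\ge1/2\}G$ is a combination of $2(q-1)$ Walsh functions from a deep block. The set where $x_1\ge1/2$ and $z=0$ has measure $2^{-r-1}$. We have $Y(g)=0$ unless one of those Walsh indices has $Z_k=1$ or one of the $n$ points falls in that set. Therefore
$$\Pr(Y(g)\ne0)\le\frac{2q}n+n2^{-r-1}\le\frac1{4R}.$$

The Walsh functions integrate to zero. Since $q>n/(32R)$ and $2^r<8N$,
$$\int g=\frac{2^{-r}\sqrt q}{4s}\ge\frac1{182\,sR\sqrt N}.$$
Finally, $r\le3\log_2(2+N)$ and $\log_2(2+n/R)\le b+6\le7b$, so $s\le2r/b\le42/\lambda$.
\end{proof}

To see what this means for fixed $R\ge2$, choose $\beta\in(0,1)$ and apply the theorem with $\lceil R/\beta\rceil$ in place of $R$. For $f=(1+g)/2$, all $R$ replicates equal $1/2$ with probability at least $1-\beta$, while $\mu-1/2=\Omega(n^{-1/2})$. So the worst case coverage of Student's $t$ intervals and of quantile intervals tends to zero as $n\to\infty$, even if they are widened by $o(N^{-1/2})$. The integrand depends on $n$, so there is no conflict with limit theorems for a fixed smooth $f$.

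The next theorem covers all replicate intervals. Parts (a) and (c) use standard arguments, the latter going back to \cite{Bak}.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/4$ and let $I$ be a replicate interval.
\begin{enumerate}
\item[(a)] Every $f$ has $\e_f|I|\ge1/(32N)$.
\item[(b)] Every $f$ with $1/4\le f\le3/4$ on $\{x_1\ge1/2\}$ has $\e_f|I|\ge c\lambda/(R\sqrt N)$.
\item[(c)] If $0<\sigma\le1/(2\sqrt n)$, then some $f$ with $\sigma_n(f)\le\sigma$ has $\e_f|I|\ge\sigma/(64\sqrt R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the laws of $(Y_1,\dots,Y_R)$ under $f$ and $f'$ are within $1/4$ in total variation. Then under $f$ the interval contains both integrals with probability at least $1-2\alpha-1/4\ge1/4$, and so
\begin{equation}\label{eq:two}
\e_f|I|\ge|\mu(f)-\mu(f')|/4.
\end{equation}

For (a), replace $f$ by $0$ or by $1$ on a set of measure $1/(4N)$. One of these choices moves the integral by at least $1/(8N)$, and the set is sampled with probability at most $1/4$. For (b) with $n\ge32R$, use $f'=f+g/4$ with $g$ from Theorem~\ref{thm:hide}. If $n<32R$, then $1/(R\sqrt N)=\sqrt{n/R}/N<6/N$ and (a) suffices.

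For (c), put $h=\sigma\sqrt n$ and $\beta=1/(8\sqrt N)$. Cut the range of $x_1$ into many equal cells, and let $f=1/2\pm h$ with independent random signs on the cells. Every such $f$ has $\sigma_n^2\le h^2/n=\sigma^2$, by \eqref{eq:cond} and because $p_k\le1/n$ for the indices involved.

Compare signs of mean $0$ with signs of mean $\beta$. Given the sample points, the data involve at most $N$ signs, each contributing relative entropy at most $\beta^2$. By Pinsker's inequality the two laws of the data are within $1/8$ in total variation. With enough cells, $\mu\le1/2+h\beta/4$ in the first model and $\mu\ge1/2+3h\beta/4$ in the second, each with probability at least $15/16$. In the first model, therefore, $|I|\ge h\beta/2$ with probability at least $1-2\alpha-2/16-1/8\ge1/4$. So the average of $\e_f|I|$ over the signs is at least $h\beta/8=\sigma/(64\sqrt R)$.
\end{proof}

\section{An empirical Bernstein interval for linear scrambles}\label{sec:upper}

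We now show that, up to logarithmic factors, no integrand can hide more. The plan is to apply \eqref{eq:mp} to errors clipped at a level $u$ that depends on $f$. We must show that clipping causes little bias, and that a large $u$ would be visible in the data. Both steps rest on a fourth moment bound.

\subsection{Fourth moments within a block}

Let $T=2^d(m+1)^{2d}$ for $d\ge2$ and $T=6$ for $d=1$. The next lemma says that, apart from the factors $T$ and $\Gamma$, a large kurtosis can come only from large Walsh coefficients or large function values. For uniformly random subspaces, an analogous dichotomy underlies the expansion theorem of \cite{KMS}. Scrambled nets are less random: two events $Z_k=1$ and $Z_{k'}=1$ can occur together with probability of order $n^{-3/2}$ \cite{PO2}.

\begin{lemma}\label{lem:four}
If $g$ is bounded and $\hat g$ vanishes outside block $\ell$, then
$$\e Y(g)^4\le Tp_\ell\Bigl(\sum_k\hat g(k)^4+\frac\Gamma n\|g\|_2^4+\frac{\Gamma^2}{n^2}\|g\|_2^2\|g\|_\infty^2\Bigr).$$
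\end{lemma}

\begin{proof}
We may assume that $g$ depends on finitely many digits. Indeed, conditional expectations given the leading digits converge to $g$ in $L^4$ and do not increase the right side, and $Y$ is a contraction in $L^4$. Define
$$F(y,z)=\int g(x)g(x\oplus y)g(x\oplus z)g(x\oplus y\oplus z)\rd x\quad\text{and}\quad Q=\e F(Aa,Ab),$$
where $a$ and $b$ are uniform on $\F_2^m$, independent of each other and of $A$.

\emph{Step 1: $\e Y(g)^4=p_\ell Q$.}
For a shallow block, expand in Walsh functions and average over $D$. Both $\e Y(g)^4$ and $Q$ become weighted sums of $\prod_i\hat g(k^{(i)})$ over $k^{(1)}\oplus\dots\oplus k^{(4)}=0$. The weight in $Q$ is $\e Z_{k^{(2)}\oplus k^{(4)}}Z_{k^{(3)}\oplus k^{(4)}}$. The weight in $\e Y(g)^4$ has the additional factor $Z_{k^{(4)}}$ inside the expectation. That factor is independent of $\mathcal G_\ell$, while the other two are $\mathcal G_\ell$-measurable.

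For a deep block with $\ell_j=m+1$, expand $Y(g)^4$ over quadruples $a_1,\dots,a_4\in\F_2^m$. If their sum is nonzero, then the distinct values among them are affinely independent, and some value occurs just once. The tails of the $j$th coordinates of the corresponding points are then independent and uniform, given all other digits. Since $g$ averages to zero over that tail, the quadruple contributes nothing. The $n^3$ quadruples with sum zero contribute $Q/n$.

\emph{Step 2: two bounds on $F$.}
The value of $F$ is unchanged by permuting $y$, $z$ and $y\oplus z$. By Cauchy--Schwarz, $|F(y,z)|\le F(y,0)$. By \eqref{eq:cond} and Lemma~\ref{lem:dual},
\begin{equation}\label{eq:q0}
Q_0:=\e F(Aa,0)=\e Y(g^2)^2\le\|g\|_2^4+\frac\Gamma n\|g\|_2^2\|g\|_\infty^2.
\end{equation}
Next, let $H$ be a set of pairs $(y,z)$ defined by finitely many affine equations in their digits. Its indicator is an average of functions $\pm\chi_v(y)\chi_w(z)$. Also
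$$\iint F(y,z)\chi_v(y)\chi_w(z)\rd y\rd z=\sum_k\hat g(k)\hat g(k\oplus v)\hat g(k\oplus w)\hat g(k\oplus v\oplus w).$$
H\"older's inequality now gives
\begin{equation}\label{eq:coset}
\Bigl|\iint_HF\Bigr|\le\sum_k\hat g(k)^4.
\end{equation}
In view of Step 1 and \eqref{eq:q0}, it remains to prove
\begin{equation}\label{eq:goal}
Q\le T\Bigl(\sum_k\hat g(k)^4+\frac\Gamma nQ_0\Bigr).
\end{equation}

\emph{Step 3: $d\ge2$.}
Let $\nu_{j1},\nu_{j2},\nu_{j3}$ be the positions of the first one in $C_ja$, $C_jb$ and $C_j(a+b)$, with value $\infty$ for a zero vector. Either all three are infinite, or two are equal and the third is larger. Call the array $\nu$ the \emph{type} of $(a,b)$. There are at most $(1+3m(m+1)/2)^d\le T$ types.

A pair has type $\nu$ exactly when, for every $j$,
\begin{enumerate}
\item[(i)] the first $\nu_{j1}$ digits of $C_ja$ take values prescribed by $\nu$, and
\item[(ii)] the first $\max(\nu_{j2},\nu_{j3})$ digits of $C_jb$ take values prescribed by $\nu$ and $a$.
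\end{enumerate}
Here an infinite count means all $m$ digits. This description holds because, given (i), fixing the larger of the other two positions (either one, if they tie) forces the remaining one. Put $s_1=\sum_j\max(\nu_{j2},\nu_{j3})$, and define $s_2$ and $s_3$ symmetrically.

Suppose that one of these sums is at least $m-t$. By symmetry we can take it to be $s_1$. By the net property, (ii) has probability at most $2^t/n$ given $a$. Using $|F(y,z)|\le F(y,0)$, the type contributes at most $\Gamma Q_0/n$ to $Q$.

Suppose instead that all three sums are below $m-t$. Then all positions are finite and $\sum_j\nu_{j1}\le s_2<m-t$. Applying the net property first to $a$ and then to $b$ shows that the type has probability $2^{-\sum_j\nu_{j1}-s_1}$. This is also the measure of the set $H_\nu$ of pairs $(y,z)$ for which $y_j$, $z_j$ and $y_j\oplus z_j$ have their first ones at $\nu_{j1},\nu_{j2},\nu_{j3}$. That set is defined by the affine equations corresponding to (i) and (ii).

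Moreover, given any $(a,b)$ of this type, $(Aa,Ab)$ is uniform on $H_\nu$. To see this, read $(C_ja,C_jb)$ as a sequence of digit pairs in $\F_2^2$, padded with zeros. Multiplication by $M_j$ adds to each pair an independent uniform element of the span of the earlier pairs. Let $r<r'$ be the two distinct positions in coordinate $j$, and let $v$ be the pair at $r$, which is determined by $\nu$. The output pair is $0$ before $r$ and is $v$ at $r$. It is uniform on $\{0,v\}$ between $r$ and $r'$, uniform on the complement of $\{0,v\}$ at $r'$, and uniform on $\F_2^2$ afterwards. This is the uniform law on $H_\nu$.

Such a type therefore contributes exactly $\iint_{H_\nu}F$, which is bounded by \eqref{eq:coset}. Summing over types gives \eqref{eq:goal}.

\emph{Step 4: $d=1$.}
Pairs with $b=0$ contribute at most $Q_0/n$, and by symmetry so do those with $a=0$ and those with $a=b$. On the remaining pairs, $(Aa,Ab)$ has density equal to the indicator that the vectors $y',z'$ of leading $m$ digits are linearly independent. That indicator is
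$$1-1\{y'=0\}-1\{z'=0\}-1\{y'=z'\}+2\cdot1\{y'=z'=0\}.$$
By \eqref{eq:coset} these pairs contribute at most $6\sum_k\hat g(k)^4$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Clipped errors}

Define
\begin{equation}\label{eq:K}
K_0=B^3T\Gamma^4,\qquad K_1=2^{20}K_0^5,\qquad K_2=96K_0K_1,\qquad K=K_2^5.
\end{equation}
These are absolute constants when $d=1$. For fixed $t$ and $d$ they are polynomials in $m=\log_2n$.

Fix $f$ and $0<\eta\le1$, and let $\rho(w)=w^2+\eta w$. For $u>0$ put
$$w_k=\min\bigl(1,\hat f(k)^2/u^2\bigr)\quad\text{and}\quad\Phi(u)=\sum_{k\ne0}p_k\,\rho(w_k).$$
Write $\er=Y(f)-\mu$ and $\xi=\clip(\er/u)$, where $\clip$ is the projection onto $[-1,1]$. The next lemma bounds the effect of clipping by $\Phi$, and then bounds $\Phi$ by the mean of a bounded function of the error. The proof separates a few large Walsh coefficients from the rest, as in the analysis of median estimators \cite{PO1}.

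\begin{lemma}\label{lem:clip}
Let $0<\epsilon\le\eta^2$ and $u\ge u_0:=\eta^{-1/2}(1/n+\sqrt{\epsilon/n})$. If $\Phi=\Phi(u)\le\epsilon$, then
$$\Pr(|\er|>u)\le3K_0\Phi,\qquad|\e\xi|\le3K_0\Phi,\qquad\e\rho(\xi^2)\ge\Phi/K_1.$$
\end{lemma}

\begin{proof}
If $\Phi=0$ then $\er=0$ almost surely, so assume $\Phi>0$. Let $\Lambda$ be the set of active indices with $|\hat f(k)|>u$. Then $|\Lambda|/n\le\sum_{k\in\Lambda}p_k\le\Phi\le\epsilon$. For each active block $\ell$, let $g_\ell$ be the part of the Walsh series of $f$ that lies in that block and outside $\Lambda$. Almost surely, $\er=\er'+\er''$ with
$$\er'=\sum_{k\in\Lambda}\hat f(k)Z_k\chi_k(D)\quad\text{and}\quad\er''=\sum_{\ell\ \mathrm{active}}Y(g_\ell).$$
Put $U=\sum_{k\ne0}Z_k\rho(w_k)$, so that $\e U=\Phi$ and $\sum_{k\in\Lambda}Z_k\le U$. Write $U_\ell$ and $\Phi_\ell$ for the contributions of block $\ell$.

\emph{Step 1: moments.}
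Projection onto a block is a product of $d$ operators, each a conditional expectation or a difference of two. Its norm on $L^\infty$ is thus at most $2^d$. We apply it to $f-1/2$, and bound the coefficients in $\Lambda$ by Cauchy--Schwarz and $\sum_{k\ne0}\hat f(k)^2\le1/4$. This gives
$$\|g_\ell\|_\infty\le2^{d-1}+\tfrac12\sqrt{n\epsilon}\le\Gamma n\sqrt\eta\,u.$$
Also $p_\ell\|g_\ell\|_2^2=u^2\kappa_\ell$, where $\kappa_\ell$ is the sum of $p_kw_k$ over the indices of $g_\ell$. Since $\kappa_\ell\le\Phi/\eta\le\eta$, we have $\|g_\ell\|_2^2/n\le\eta u^2$. Lemma~\ref{lem:four} now yields
$$\e Y(g_\ell)^4\le Tu^4\Bigl(\sum_{k\text{ in block }\ell}p_kw_k^2+(\Gamma+\Gamma^4)\eta\kappa_\ell\Bigr)\le2T\Gamma^4u^4\Phi_\ell.$$
Next, Lemma~\ref{lem:dual} and $\rho(w_k)\le2$ give $\e U_\ell^2\le2\Phi_\ell+\Gamma\Phi_\ell^2\le3\Gamma\Phi_\ell$. Summing over at most $B$ blocks with H\"older's inequality, we get
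\begin{equation}\label{eq:mom}
\e(\er''/u)^4\le2K_0\Phi\quad\text{and}\quad\e U^2\le3K_0\Phi.
\end{equation}

\emph{Step 2: the upper bounds.}
Let $\mathcal A$ be the event that $Z_k=0$ for all $k\in\Lambda$. It fails with probability at most $\Phi$, and on it $\er=\er''$. Markov's inequality and \eqref{eq:mom} give the first claim. The event $\mathcal A$ depends only on $A$, so $\e(\er''1_{\mathcal A})=0$. Since $|y-\clip(y)|\le y^4$, we obtain $|\e\xi|\le\Phi+\e(\er''/u)^4\le3K_0\Phi$.

\emph{Step 3: the lower bound.}
With $V$ from \eqref{eq:cond}, let
$$X=\frac{\er^2}{\max(V,u^2)},\qquad\omega=\e(X\mid A)=\min(1,V/u^2),\qquad\Psi=\e\rho(\omega).$$
If $\omega<1$ then $\omega=\sum_{k\ne0}Z_kw_k$, and $\rho$ is superadditive on $[0,\infty)$. So in all cases $\rho(\omega)\ge\min(1,U)$. Applying Cauchy--Schwarz to $U=\sqrt{\min(1,U)}\sqrt{U\max(1,U)}$ gives
$$\Psi\ge\e\min(1,U)\ge\frac{(\e U)^2}{\e U+\e U^2}\ge\frac\Phi{4K_0}.$$
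Cauchy--Schwarz also gives $(\er')^2\le UV$. Hence $X\le2U+2(\er''/u)^2$, and by \eqref{eq:mom},
$$\e X^2\le40K_0\Phi\le160K_0^2\Psi.$$

Let $\tau=320K_0^2$ and $\tilde X=\min(X,\tau)$. Then $\tilde X\ge X-X^2/(4\tau)$. Because $\e[(\omega+\eta)X]=\Psi$ and $\omega+\eta\le2$,
$$\e[(\omega+\eta)\tilde X]\ge\Psi-\frac{\e X^2}{2\tau}\ge\frac34\Psi.$$
On the other hand $\omega\tilde X\le\omega^2/4+\tilde X^2$, so the left side is at most $\Psi/4+\e\rho(\tilde X)$. Thus $\e\rho(\tilde X)\ge\Psi/2$. Finally $\tilde X\le\tau\min(X,1)\le\tau\xi^2$, and so
$$\e\rho(\xi^2)\ge\frac\Psi{2\tau^2}\ge\frac{\Phi}{8\cdot320^2K_0^5}\ge\frac\Phi{K_1}.\qedhere$$
\end{proof}

\subsection{The interval}

\begin{theorem}\label{thm:eb}
Let $0<\alpha<1$, $0<\delta\le1$ and $L=\log(6/\alpha)$. Suppose that $R\ge KL/\delta^4$, with $K$ from \eqref{eq:K}. Then for every $f$ with values in $[0,1]$, with probability at least $1-\alpha$,
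\begin{equation}\label{eq:eb}
|\bar Y-\mu|\le(1+\delta)S\sqrt{\frac{2L}R}+\frac{KL}{\delta R}\Bigl(\Delta+\frac1n+\sqrt{\frac LN}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $\eta=(\delta/K_2)^2$ and $\epsilon=16K_1L/R$. The condition on $R$ gives $\epsilon\le\eta^2$. The function $\Phi$ is continuous and decreases to zero, so there is a least $u\ge u_0$ with $\Phi(u)\le\epsilon$. This $u$ is not random, and either $u=u_0$ or $\Phi(u)=\epsilon$.

Write $\er_i=Y_i-\mu$, $\xi_i=\clip(\er_i/u)$ and $\er_*=\max_i|\er_i|$, and use bars for averages. With probability at least $1-6e^{-L}=1-\alpha$, the following all hold:
\begin{enumerate}
\item[(i)] $u|\bar\xi-\e\xi|\le S\sqrt{2L/R}+10uL/R$;
\item[(ii)] at most $6K_0\epsilon R$ of the $|\er_i|$ exceed $u$;
\item[(iii)] if $u>u_0$, then $\sum_i\rho(\xi_i^2)\ge8L$.
\end{enumerate}
Here (i) is \eqref{eq:mp} for the variables $(1+\xi_i)/2$, together with the fact that clipping does not increase a sample variance. Statements (ii) and (iii) each fail with probability at most $e^{-L}$, by Lemma~\ref{lem:clip} and Chernoff's bounds. For (iii), the variables $\rho(\xi_i^2)/2$ lie in $[0,1]$ and their sum has mean at least $R\epsilon/(2K_1)=8L$.

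From (i), (ii), $|\e\xi|\le3K_0\epsilon$ and $6K_0\epsilon=K_2L/R$, we get
\begin{equation}\label{eq:step}
|\bar\er|\le|\bar\er-u\bar\xi|+u|\bar\xi-\e\xi|+u|\e\xi|\le S\sqrt{\frac{2L}R}+\frac{K_2L}R(\er_*+u).
\end{equation}
To eliminate $u$, suppose that $u>u_0$ and $\er_*<\sqrt\eta\,u$. Then $\rho(\xi_i^2)\le2\eta\er_i^2/u^2$, and (iii) gives $u^2\le\eta\sum_i\er_i^2/(4L)$. So in every case
$$u\le u_0+\eta^{-1/2}\er_*+\Bigl(\frac\eta{4L}\sum_i\er_i^2\Bigr)^{1/2}.$$
Now $\er_*\le\Delta+|\bar\er|$ and $\sum_i\er_i^2\le R(S+|\bar\er|)^2$. Substituting into \eqref{eq:step},
$$|\bar\er|\le\Bigl(1+\frac\delta2\Bigr)S\sqrt{\frac{2L}R}+\frac{K_2^2L}{\delta R}\Bigl(2\Delta+\frac1n+4\sqrt{\frac{K_1L}N}\Bigr)+\Bigl(\frac{2K_2^2L}{\delta R}+\frac\delta2\sqrt{\frac LR}\Bigr)|\bar\er|.$$
The last coefficient is at most $\delta/4$, by the condition on $R$. Moving that term to the left and using $(1+\delta/2)/(1-\delta/4)\le1+\delta$ gives \eqref{eq:eb}.
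\end{proof}

The clipping level appears only in the proof. The interval itself is centered at the usual estimate $\bar Y$, and its width depends on the data only through $S$ and $\Delta$.

\section{Asymptotic comparisons}\label{sec:compare}

\subsection{Minimax width and the choice of $n$}

\begin{theorem}\label{thm:minimax}
Let $0<\alpha\le1/4$. For all $n=2^m\ge2$, $R\ge1$ and $0\le\sigma\le1/(2\sqrt n)$,
$$c\Bigl(\frac\sigma{\sqrt R}+\frac\lambda{R\sqrt N}+\frac1N\Bigr)\le W(n,R,\sigma)\le C_\alpha K^2\Bigl(\frac\sigma{\sqrt R}+\frac1{R\sqrt N}+\frac1N\Bigr),$$
where $C_\alpha$ depends only on $\alpha$. The upper bound holds for an interval that does not depend on $\sigma$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, with $f=1/2$ in parts (a) and (b). If $R\ge KL$, use Theorem~\ref{thm:eb} with $\delta=1$, along with $\Delta\le\sqrt{2R}\,S$ and $\e S\le\sigma_n$. If $R<KL$, use $\sigma_n^2\le\Gamma/(4n)$. Chebyshev's inequality then gives a valid interval of width $\sqrt{\Gamma/(\alpha N)}\le KL\sqrt{\Gamma/\alpha}/(R\sqrt N)$.
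\end{proof}

We can now repeat the optimization in \cite{JHOS} under the same working model $\sigma_n^2=\sigma_0^2n^{-\theta}$. From here on $N$ is a power of $2$.

\begin{theorem}\label{thm:rate}
Fix $d$, $0<\alpha\le1/4$, $1<\theta\le3$ and $0<\sigma_0\le1/2$, and use nets whose $t$ is bounded in $m$. Let $\gamma=(3\theta-1)/(2\theta+2)$. As $N\to\infty$,
$$\min_nW(n,N/n,\sigma_0n^{-\theta/2})$$
is $\Omega(N^{-\gamma})$ and $\tilde O(N^{-\gamma})$. For $d=1$ it is $\Theta(N^{-\gamma})$. The upper bounds hold with $n=\Theta(N^{2/(\theta+1)})$.
\end{theorem}

\begin{proof}
With $R=N/n$, the three terms in the upper bound of Theorem~\ref{thm:minimax} are $\sigma_0n^{(1-\theta)/2}N^{-1/2}$, $nN^{-3/2}$ and $N^{-1}$. At $n_*=N^{2/(\theta+1)}$ the first two have order $N^{-\gamma}$, and $\gamma\le1$. This gives the upper bounds.

For the lower bound, the third term suffices when $\theta=3$. Let $\theta<3$. The first term suffices for $n\le n_*$. For $n>n_*$ we have $n/R\ge N^{(3-\theta)/(\theta+1)}$, so $\lambda$ is bounded away from zero and the second term suffices.
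\end{proof}

Table~\ref{tab:rates} compares these rates with the oracle's. The oracle narrows the MC width by a factor of order $N^{(1-\theta)/(2\theta+2)}$. The factor in Theorem~\ref{thm:rate} is the square of that. The observation in \cite{JHOS} that a better RQMC rate calls for a smaller $n$ still holds. At $\theta=3$, taking $n$ and $R$ both near $\sqrt N$ reaches the floor $1/N$.

\begin{table}[t]\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Oracle in \cite{JHOS}}&\multicolumn{2}{c}{Theorem~\ref{thm:rate}}\\
$\theta$&$n$&width&$n$&width\\
\midrule
$3/2$&$N^{2/5}$&$N^{-3/5}$&$N^{4/5}$&$N^{-7/10}$\\
$2$&$N^{1/3}$&$N^{-2/3}$&$N^{2/3}$&$N^{-5/6}$\\
$3$&$N^{1/4}$&$N^{-3/4}$&$N^{1/2}$&$N^{-1}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:rates}Orders of the replicate size $n$ and the resulting width when $\sigma_n^2=\sigma_0^2n^{-\theta}$. Logarithmic factors are omitted from the last column for $d\ge2$.}
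\end{table}

\subsection{Two integrands with known variance}

The univariate examples in \cite{JHOS} are $1\{x<1/3\}$, with $\sigma_n^2=2/(9n^2)$, and $xe^{x-1}$, with $\sigma_n^2=\Theta(n^{-3})$. For these the minimax rates cannot be improved, even by a replicate interval designed to be narrow at that one integrand.

\begin{theorem}
Let $d=1$ and $0<\alpha\le1/4$. The infimum of $\e_f|I|$ over all $nR=N$ and all replicate intervals is $\Theta(N^{-5/6})$ for $f(x)=1\{x<1/3\}$, and is $\Theta(N^{-1})$ for $f(x)=xe^{x-1}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:minimax}, with $n=\Theta(N^{2/3})$ and $n=\Theta(N^{1/2})$ respectively. The second lower bound is Theorem~\ref{thm:lower}(a).

Let $f(x)=1\{x<1/3\}$. Each stratum $[i/n,(i+1)/n)$ contains exactly one point, uniformly distributed in it. So $nY(f)-\lfloor n/3\rfloor$ is Bernoulli with parameter $1/3$ or $2/3$. Moving the jump to the right by $1/(8n\sqrt R)$ raises that parameter by $1/(8\sqrt R)$. The relative entropy per replicate is at most the chi-squared divergence, which is $9/(128R)$. By Pinsker's inequality the total variation distance for $R$ replicates is at most $3/16$. Then \eqref{eq:two} gives $\e_f|I|\ge1/(32\sqrt{nN})$, which settles $n\le N^{2/3}$.

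For $n>N^{2/3}$ and $n\ge4$, replace $f$ by the constant $\lfloor n/3\rfloor/(n-1)\in[1/4,1/3]$ outside the stratum containing $1/3$. The replicates are unchanged, and the new integrand satisfies the condition of Theorem~\ref{thm:lower}(b). Since $n/R>N^{1/3}$, the factor $\lambda$ is bounded away from zero. Hence $\e_f|I|\ge cnN^{-3/2}\ge cN^{-5/6}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Our results determine rates. The constant $K$ is enormous, so \eqref{eq:eb} as it stands will not beat a betting interval at realistic sample sizes. A version with usable constants would be valuable. We also do not know which logarithmic factors are necessary when $d\ge2$.

The lower bounds concern intervals that see only the replicate means. The function $g$ of Theorem~\ref{thm:hide} is nonzero on half of the cube, and it is only its averages that vanish. A method that inspects individual function values can detect it. The term $1/(R\sqrt N)$ is thus a cost of reducing each net to its average.

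That term also depends on the randomization. With a digital shift and no scramble, all points of a replicate share their tails. An integrand depending only on the tail of $x_1$ then gives $Y$ an arbitrary distribution on $[0,1]$. There the range term $1/R$ used in \cite{JHOS} is necessary.

Under the nested uniform scramble of \cite{Owen95} with $d=1$, the strata are sampled independently, so $\e\er^4\le3\sigma_n^4+\sigma_n^2/n^2$. Suppose that $\er$ equals a constant $v$ with probability at least $1-\epsilon$, where $\epsilon\le1/16$. Cauchy--Schwarz gives $(1-\epsilon)|v|\le\sqrt\epsilon\,\sigma_n$ and $\sigma_n^2\le v^2+(\epsilon\,\e\er^4)^{1/2}$. Together these imply $|v|\le3\epsilon/n$, so Theorem~\ref{thm:hide} fails for that scramble when $n/R$ is large. Yet for $d=1$ the linear scramble samples any three strata independently, and so the two scrambles give the same first three moments for every bounded integrand. Their medians were already known to behave differently for smooth integrands, to the advantage of the linear scramble \cite{PO1,GS}. Theorem~\ref{thm:hide} shows a difference in the other direction, which neither variance nor skewness can reveal.

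\end{document}
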